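# Exact conditions for the consistency of transform-based specification tests in stochastic frontier models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment generating function test of Papadimitriou, Meintanis, Andrade and Tsionas for the normal/gamma stochastic frontier model is a weighted integral, and was proposed as consistent for any positive weight. We give a necessary and sufficient condition on the weight for this to be true. Every Gaussian weight, the choice used in practice, violates the condition once the noise is large enough. In that region we obtain the limiting power, which depends on the alternative only through its fitted parameters and its extreme right tail. It is zero against lognormal, inverse Gaussian and many other inefficiency laws. A data-dependent weight restores consistency. We also show that, under its null hypothesis, the companion statistic for the stable/gamma model is asymptotically a multiple of the mean squared residual.

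## 1 Introduction

Consider the stochastic frontier model (SFM)
$$Y=X\beta+\varepsilon,\qquad \varepsilon=v-u, \tag{1}$$
in which $Y$ is log-output, $X$ is a row vector of log-inputs, $v$ is noise, and the inefficiency $u\ge0$ is independent of $v$. Efficiency scores depend on the laws assumed for $v$ and $u$, so these assumptions need to be tested.

Tests for this purpose were given by Wang et al. (2011), Chen and Wang (2012), and Meintanis and Papadimitriou (2022). We start from Papadimitriou et al. (2022), henceforth PMAT. They test the normal/gamma SFM through a differential equation for its moment generating function (MGF), and the stable/gamma SFM through one for its characteristic function (CF). They show that the MGF statistic is at least of order $n$ under alternatives, and conclude that the test is consistent. That conclusion needs critical values of smaller order than $n$, a point which they do not examine.

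The closest theory concerns MGF tests of normality; see Henze and Jiménez-Gamero (2019), Henze and Koch (2020), and Henze and Visagie (2020). There the data are scaled to unit variance, and the weight $e^{-\gamma t^2}$ with $\gamma>2$ keeps the critical values bounded. In the SFM the data are scaled by the gamma scale parameter. The variance of the Gaussian component therefore remains unknown, and no restriction on $\gamma$ made in advance can play the same role. We also draw on the theory of the random energy model, which describes an empirical MGF at a large argument; see Bovier et al. (2002), Ben Arous et al. (2005), and Kabluchko and Klimovsky (2014). The truncation at the sample maximum and the Poisson description of the largest terms come from that literature.

We ask which weights make the test consistent, and what the test detects when it is not consistent. The first question is answered for arbitrary weights and the second for the Gaussian weight. We know of no earlier necessary and sufficient condition of this kind for an MGF test.

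Section 2 gives the consistency criterion. Section 3 derives the power under a Gaussian weight and repairs the test. Section 4 treats the stable/gamma model, Section 5 relates the results to the numerical work of PMAT, and Section 6 concludes. Proofs are in A.1–A.6.

## 2 Consistency of the test for the normal/gamma SFM

### 2.1 Test statistic

Throughout, the errors $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. The regressors $X_j$ are non-random, uniformly bounded and include an intercept, and $n^{-1}\sum_jX_j^\top X_j$ has a positive definite limit. The null hypothesis $\mathcal H_0$ states that $v\sim\mathcal N(0,\sigma_v^2)$ and $u\sim\mathcal G(p,c)$, the gamma law with shape $p$ and scale $c$.

For an error law with cumulants $k_2,k_3,k_4$, put
$$c=-\frac{k_4}{3k_3},\qquad p=-\frac{k_3}{2c^3},\qquad \sigma^2=k_2-\frac{3k_3^2}{2k_4},\qquad \lambda=\frac{\sigma^2}{c^2}. \tag{2}$$
Under $\mathcal H_0$ these are the true parameters, with $\sigma^2=\sigma_v^2$. The corrected least squares (COLS) estimators result from inserting in (2) the sample cumulants of the least squares residuals $e_j$. The standardized residuals are $r_j=e_j/\widehat c-\widehat p$.

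Write $\theta=(p,\lambda)$ and
$$h_\theta(x)(t)=\{(1+t)(x-\lambda t)+p\}e^{tx}.$$
The statistic of PMAT is
$$T_n=n\int_0^\infty D_n^2(t)w(t)\,dt,\qquad D_n=\frac1n\sum_{j=1}^nh_{\widehat\theta}(r_j). \tag{3}$$
We allow any measurable $w\ge0$ which is bounded away from zero near the origin and satisfies $\int_0^\infty e^{xt}w(t)\,dt<\infty$ for all $x$. The last condition makes (3) finite for every sample.

For a given design, the null law of $T_n$ depends only on $\theta$. By *the test* we mean the parametric bootstrap test. It rejects when $T_n$ exceeds the upper $\alpha_0$-quantile of this law at $\widehat\theta$, where $0<\alpha_0<1$. If the estimates are not all positive, we set $T_n=0$ and do not reject. This event has vanishing probability in every setting below.

Call an error law *admissible* if it has a finite moment of some order above four, $k_3<0<k_4$, and $\sigma^2>0$. Its *fitted parameter* $\theta$ is given by (2), and its standardized error is
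$$Z=(\varepsilon-\mathbb E\varepsilon)/c-p.$$
Under $\mathcal H_0$, $Z$ has the law $F_\theta$ of $\sqrt\lambda N-G$, with $N$ standard normal and $G\sim\mathcal G(p,1)$ independent of $N$. Let $\mathcal A(\theta)$ be the set of admissible laws with fitted parameter $\theta$ for which $Z$ does not have law $F_\theta$. These are the alternatives.

### 2.2 The role of the weight function

The MGF of $F_\theta$ is $M(t)=e^{\lambda t^2/2}(1+t)^{-p}$. Put $m(t)=(1+t)M(t)$ and
$$\Omega(x)=\int_x^{x+1}m^2(t)w(t)\,dt=\int_x^{x+1}(1+t)^{2-2p}e^{\lambda t^2}w(t)\,dt.$$

**Theorem 1.** *The test is consistent against every law in $\mathcal A(\theta)$ if and only if*
$$\Omega(x)\to0\qquad\text{as }x\to\infty. \tag{4}$$
*If (4) fails, then $\mathcal A(\theta)$ contains an SFM with symmetric noise and gamma inefficiency against which the power has lower limit zero.*

**Corollary 1.**

(a) *The test is consistent against all admissible alternatives if and only if $\int_0^\infty e^{at^2}w(t)\,dt<\infty$ for every $a>0$.*

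(b) *For $w(t)=e^{-\gamma t^2}$, the test is consistent on $\mathcal A(\theta)$ if and only if $\lambda<\gamma$, or $\lambda=\gamma$ and $p>1$. In all other cases its power against some member of $\mathcal A(\theta)$ tends to zero.*

The bootstrap is not the cause of this failure. The proof applies unchanged if the critical value is the exact null quantile at $\theta$.

The cause can be seen from the empirical MGF $M_n(t)=n^{-1}\sum_je^{tr_j}$. With hats denoting evaluation at $\widehat\theta$,
$$D_n=\widehat m\,(M_n/\widehat M)'. \tag{5}$$
A sample is bounded, so $M_n/\widehat M$ must fall from $1$ to $0$ as $t$ grows, even under $\mathcal H_0$. The next result shows that the fall moves to infinity without becoming any less steep. Let $\phi$ be the $\mathcal N(0,\lambda)$ density, let $b_n$ be the $(1-1/n)$-quantile of $F_\theta$, and put $\|g\|_{H^1}^2=\int_0^\infty(g^2+g'^2)\,dt$.

**Proposition 1.** *Suppose that $\mathcal H_0$ holds with parameter $\theta_n=\theta+O(n^{-\rho})$ for some $\rho>0$. Then*
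$$\big\|D_n/m+\lambda\phi(b_n-\lambda\,\cdot)\big\|_{H^1}\to0\quad\text{in probability}.$$

For Gaussian samples, the fall of $M_n/M$ is the known freezing transition of the random energy model. Proposition 1 controls its derivative on the whole half-line, with estimated parameters, in a norm strong enough to handle all weights together. Condition (4) says that the weighted cost of the fall tends to zero.

## 3 Power under a Gaussian weight

### 3.1 Fixed alternatives

Let $w(t)=e^{-\gamma t^2}$ and $s=\lambda/\gamma>1$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The series
$$\zeta(s)=\sum_{k\ge1}\Gamma_k^{-s}$$
is a positive stable variable of index $1/s$ (LePage et al., 1981). With $z_0$ its upper $\alpha_0$-quantile, define
$$\Pi(K)=\mathbb P\{K^s\zeta(s)>z_0\},\qquad 0\le K\le\infty.$$
This function is strictly increasing, with $\Pi(0)=0$, $\Pi(1)=\alpha_0$ and $\Pi(\infty)=1$. Write $\overline F_\theta=1-F_\theta$ and
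$$\tau_n(\theta)=4s^2(s-1)^2\sqrt{\frac\pi\gamma}\left\{\frac{(\lambda/2)^p}{4\pi}\right\}^{s}n^{2s-1}(\log n)^{2-s(p+1)}.$$

**Theorem 2.** *Let the error law be admissible with $\lambda>\gamma$, and suppose that*
$$\mathbb P(Z>x)/\overline F_\theta(x)\to K\in[0,\infty]\qquad\text{as }x\to\infty.$$
*Then $T_n/\tau_n(\theta)\to K^{2s}\zeta(s)^2$ in distribution, and the rejection probability tends to $\Pi(K)$.*

The case $K=1$ includes $\mathcal H_0$. So the test has asymptotically correct level in this region, although its critical values grow faster than $n$. Its decision rests on the few largest residuals.

When only the inefficiency law is misspecified, $K$ can usually be read off from three cumulants.

**Corollary 2.** *Let $v$ be normal, and let $u$ have cumulants $\chi_2,\chi_3,\chi_4$. Suppose that $v-u$ is admissible with $\lambda>\gamma$. Then the power tends to*
$$0\ \text{ if }\ 2\chi_2\chi_4>3\chi_3^2,\qquad\qquad 1\ \text{ if }\ 2\chi_2\chi_4<3\chi_3^2.$$
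*The first case holds whenever $u$ is a generalized gamma convolution other than a shifted gamma variable.*

The dividing curve is the gamma line of the Pearson diagram, on which excess kurtosis equals $3/2$ times squared skewness. The half-normal law lies below this line and is detected. The lognormal and inverse Gaussian laws, and Weibull laws with shape below one, are generalized gamma convolutions (Bondesson, 1992). For each of them and each $\gamma$, the power tends to zero as soon as $\sigma_v^2\ge\gamma\{\chi_4/(3\chi_3)\}^2$.

### 3.2 Mixture alternatives

PMAT measure power against mixtures of gamma laws with different shapes. For $\lambda>\gamma$ the relevant mixing proportion is of order $1/\log n$.

**Corollary 3.** *Let $v\sim\mathcal N(0,\sigma_v^2)$ and*
$$u\sim(1-\delta_n)\mathcal G(p,c)+\delta_n\mathcal G(p+a,c),$$
*where $a>0$, $\lambda=\sigma_v^2/c^2>\gamma$ and $\delta_n\log n\to d\in[0,\infty)$. Then the power tends to*
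$$\Pi\left(\exp\left\{-\frac{d\,a^2(a^2-1)}{6\lambda}\right\}\right).$$

For $d>0$ this is above the level when $a<1$ and below it when $a>1$.

### 3.3 A consistent version

**Proposition 2.** *Suppose that either*

(a) *$\int_0^\infty e^{at^2}w(t)\,dt<\infty$ for all $a$, or*

(b) *$w(t)=\exp\{-(\gamma_0+2\widehat\lambda)t^2\}$, with $\gamma_0>0$ fixed and $\widehat\lambda$ recomputed in each bootstrap sample.*

*Then at every point of $\mathcal H_0$ the statistic has a weighted chi-square limit and the rejection probability tends to $\alpha_0$. The test is consistent against every admissible alternative.*

Choice (b) keeps the closed formula of PMAT and changes only the value of $\gamma$ inserted in it.

## 4 The test for the stable/gamma model

Let $\Upsilon_0$ be the hypothesis that $v$ has CF $e^{-\kappa^\alpha|t|^\alpha}$ and $u\sim\mathcal G(p,c)$. We take $1<\alpha<2$. In this section $\lambda=(\kappa/c)^\alpha$, $\vartheta=(\beta,\kappa,\alpha,p,c)$ and $r_j=(Y_j-X_j\widehat\beta)/\widehat c$. The second statistic of PMAT is
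$$\mathcal T_n=\frac1n\int_{\mathbb R}\Big|\sum_{j=1}^n\psi_{\widehat\vartheta}(r_j)(t)\Big|^2e^{-\gamma t^2}dt,$$
where
$$\psi_\vartheta(x)(t)=\big[\mathrm ip+(1+\mathrm it)\{\mathrm ix+\alpha\lambda|t|^{\alpha-1}\operatorname{sgn}t\}\big]e^{\mathrm itx}.$$

We assume that the estimator satisfies
$$\widehat\vartheta-\vartheta_n=o_P(n^{1/\alpha-1}) \tag{6}$$
whenever $\Upsilon_0$ holds with $\vartheta_n\to\vartheta$. This is weaker than the usual locally uniform root-$n$ consistency. Put
$$W_\gamma=\sqrt{\frac\pi\gamma}\Big(1+\frac1{2\gamma}\Big),\qquad C_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2.$$

**Theorem 3.** *Under $\Upsilon_0$ and (6),*
$$\mathcal T_n=\{W_\gamma+o_P(1)\}\frac1n\sum_{j=1}^nr_j^2,\qquad n^{1-2/\alpha}\mathcal T_n\xrightarrow{d}W_\gamma(C_\alpha\lambda)^{2/\alpha}\zeta(2/\alpha),$$
*and the rejection probability of the parametric bootstrap test tends to $\alpha_0$.*

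*The same conclusions hold if each error is replaced, independently with probability $\delta_n=o(n^{1/\alpha-1})$, by a draw from a fixed law with finite mean, provided that $\widehat\vartheta-\vartheta=o_P(n^{1/\alpha-1})$.*

The critical values again diverge, but they are $o_P(n)$, so the obstruction of Theorem 1 does not arise. The loss is in local power, which equals the level against root-$n$ mixtures for every $\gamma$.

## 5 Implications for the empirical results

Under $\mathcal H_0$ we have $\lambda=p\,\sigma_v^2/\operatorname{Var}(u)$. The size experiments of PMAT use $\lambda=1$ and $\gamma\in\{4,6,8\}$, well inside the region of consistency.

Ordinary designs can lie outside it. Take standard normal noise and inverse Gaussian inefficiency with mean $1$ and variance $1/5$. Then $\chi_3=\chi_4=3/25$, so $c=1/3$ and $\lambda=9.18$. By Corollary 2, the power tends to zero for every value of $\gamma$ used by PMAT.

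Their reported COLS estimates give the following values.

| Data | Utilities | Earnings 1970 | Earnings 1971 | Banks 1990 | Banks 2000 |
|---|---|---|---|---|---|
| $\widehat\lambda$ | 0.12 | 0.04 | 0.22 | 0.001 | 0.53 |

All are below their main choice $\gamma=1$. The last exceeds the value $\gamma=0.5$ that they use as a robustness check.

## 6 Conclusions

The MGF test for the normal/gamma SFM is consistent exactly under condition (4), and no fixed Gaussian weight meets this condition throughout the model. Beyond the threshold, the test compares the largest residuals with the fitted Gaussian tail and misses a broad class of inefficiency laws. Taking $\gamma=\gamma_0+2\widehat\lambda$ removes the problem at no computational cost.

These results are asymptotic, and we have not studied how quickly the limits are approached. Theorem 3 assumes (6), which we have not verified for the numerical likelihood procedure of PMAT.

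## Appendices

Below, $C$ and $c_0$ denote positive constants that may change from line to line, and $x_+=\max(x,0)$. We use the inequality of von Bahr and Esseen (1965): for martingale differences $\xi_j$ and $1\le q\le2$, $\mathbb E|\sum\xi_j|^q\le2\sum\mathbb E|\xi_j|^q$.

### A.1 Residuals and the null density

*Residuals.* Let the error law possibly depend on $n$. Suppose that its moments of some order above four are bounded, and that the quantities in (2) converge to positive limits. Let $\theta_n$ be its fitted parameter.

By the design assumptions, $\max_j|e_j-(\varepsilon_j-\mathbb E\varepsilon)|=O_P(n^{-1/2})$. By the von Bahr–Esseen inequality, the first four sample moments converge at a polynomial rate. Since (2) is smooth, there is $\rho>0$ such that
$$|\widehat\theta-\theta_n|\le\epsilon_n,\qquad |r_j-Z_j|\le\epsilon_n(1+|Z_j|)\ \text{ for all }j,\qquad \epsilon_n=o_P(n^{-\rho}). \tag{7}$$

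A limit statement that holds under $\mathcal H_0$ along every sequence $\theta_n'$ with $|\theta_n'-\theta_n|\le n^{-\rho}$ holds uniformly over these balls. By (7) it then holds, in probability, for the bootstrap statistic $T_n^*$. We use this without further comment.

*Tails.* The density of $F_\theta$ is $f_p(x)=\mathbb E\phi(x+G)$. Exponential tilting of the gamma law gives, for $x\ge0$,
$$f_p(x)=\phi(x)(1+x/\lambda)^{-p}\;\mathbb E\exp\Big\{-\frac{G^2}{2\lambda(1+x/\lambda)^2}\Big\}. \tag{8}$$
The last factor is positive and jointly continuous in $\theta$ and $x\in[0,\infty]$, and equals $1$ at $x=\infty$. Hence, locally uniformly in $\theta$,
$$\overline F_\theta(x)\sim\frac\lambda xf_p(x)\sim\phi(x)(\lambda/x)^{p+1},\qquad x\to\infty. \tag{9}$$
In particular the hazard rate is asymptotic to $x/\lambda$, $b_n^2\sim2\lambda\log n$, and $b_{n+1}-b_n\to0$.

*A truncated mean.* Differentiating under the expectation gives $xf_p+\lambda f_p'=-pf_{p+1}$. Integrating by parts in the gamma variable gives $f_{p+1}'=f_{p+1}-f_p$. Together these yield
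$$\frac{d}{dx}\Big[e^{tx}\{\lambda(1+t)f_p(x)+pf_{p+1}(x)\}\Big]=-h_\theta(x)(t)f_p(x).$$
So for $Z\sim F_\theta$ and $t\ge0$,
$$\mathbb E\big[h_\theta(Z)(t)\mathbf 1\{Z\le y\}\big]=-e^{ty}\{\lambda(1+t)f_p(y)+pf_{p+1}(y)\}. \tag{10}$$

### A.2 Proof of Proposition 1

Write $b=b_n$ and $\|g\|_\circ=\|g/m\|_{H^1}$. Decrease $\rho$ if necessary so that (7) holds.

Define $y$ by $n\overline F_\theta(y)=1/b$. The hazard rate shows that $y-b=O(b^{-1}\log b)\to0$. Since $y^2|\theta_n-\theta|\to0$, equations (8) and (9) show that replacing $\theta$ by $\theta_n$ changes $f_p$ and $f_{p+1}$ on $[0,y]$, as well as $\overline F_\theta(y)$, by factors tending uniformly to one. In particular $\mathbb P(\max_jZ_j>y)\to0$. Put
$$\widetilde D_n=\frac1n\sum_jh_{\theta_n}(Z_j)\mathbf 1\{Z_j\le y\}.$$

*Variance.* We have
$$\frac{h_{\theta_n}(x)(t)}{m(t)}=e^{x^2/2\lambda}\{(1+t)(x-\lambda_nt)+p_n\}(1+t)^{p-1}e^{-(x-\lambda t)^2/2\lambda}. \tag{11}$$
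Let $0\le x\le y$ and $z=x-\lambda t$. Then $|x-\lambda_nt|$, the ratio $(1+t)/(1+x)$ and its reciprocal are all at most $C(1+|z|)$. So (11) and its $t$-derivative are bounded by
$$C(1+x)^pe^{x^2/2\lambda}(1+|z|)^Ce^{-z^2/2\lambda}.$$
By (8), $\|h_{\theta_n}(x)\|_\circ\le C/f_p(x)$ on $[0,y]$. For $x<0$ the bound $e^{tx}\le1$ gives $\|h_{\theta_n}(x)\|_\circ\le C(1+|x|)^2$. Therefore
$$\mathbb E\|\widetilde D_n-\mathbb E\widetilde D_n\|_\circ^2\le\frac Cn\Big(1+\int_0^y\frac{dx}{f_p(x)}\Big)\le\frac{C}{nyf_p(y)}\le\frac{C}{y^2\,n\overline F_\theta(y)}=O(1/b).$$

*Mean.* Put $R(t)=(1+t)/(1+y/\lambda)$. By (10) at $\theta_n$, and by (8),
$$\frac{\mathbb E\widetilde D_n(t)}{m(t)}=-\phi(y-\lambda t)\big[\{\lambda+o(1)\}R(t)^p+o(1)R(t)^{p-1}\big],$$
where the $o(1)$ terms do not depend on $t$. Substitute $z=y-\lambda t$ and apply dominated convergence to this function and to its derivative. Since $y-b\to0$, we obtain
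$$\|\mathbb E\widetilde D_n/m+\lambda\phi(b-\lambda\,\cdot)\|_{H^1}\to0.$$

*Estimation.* Completing the square as in (11) shows that, for $\theta'$ near $\theta$, the derivatives of $h_{\theta'}(x)$ in $x$ and $\theta'$ have $\circ$-norm at most $C(1+|x|)^Ce^{x_+^2/2\lambda}$. Also $\max_j|Z_j|=O_P(\log n)$. On the event $\max_jZ_j\le y$, the mean value theorem and (7) give
$$\|D_n-\widetilde D_n\|_\circ\le O_P(n^{-\rho}\log^Cn)\cdot\frac1n\sum_je^{(Z_j)_+^2/2\lambda}\mathbf 1\{Z_j\le y\}.$$
The last average has expectation $O(y)$ by (8), so the right side is $o_P(1)$. The three estimates prove the proposition. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Step 1: the statistic under alternatives.* Fix a law in $\mathcal A(\theta)$, and let $w$ be bounded away from zero on $(0,t_0)$. By (5) and the Cauchy–Schwarz inequality, with probability tending to one,
$$|M_n(t)/\widehat M(t)-1|\le C(T_n/n)^{1/2},\qquad 0<t<t_0.$$

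If $\mathbb Ee^{tZ}=\infty$ for some such $t$, then (7) and truncation give $M_n(t)\to\infty$ in probability. Otherwise (7) gives $M_n(t)\to\mathbb Ee^{tZ}$ for all such $t$. This limit differs from $M(t)$ for some $t$. If it did not, the two transforms would agree on the strip $0<\operatorname{Re}t<t_0$, hence by continuity on the imaginary axis, and $Z$ would have law $F_\theta$. In both cases
$$\mathbb P(T_n/n>c_0)\to1\quad\text{for some }c_0>0. \tag{12}$$

*Step 2: sufficiency.* On a unit interval, $\sup g^2\le2\int(g^2+g'^2)$. Hence
$$\int_0^\infty g^2m^2w\,dt\le2\sum_{k\ge0}\Omega(k)\int_k^{k+1}(g^2+g'^2)\,dt\le2\|g\|_{H^1}^2\sup_x\Omega(x). \tag{13}$$

Assume (4), so that $\Omega$ is bounded. By Proposition 1, under $\mathcal H_0$ at $\theta_n=\theta+O(n^{-\rho})$, the function $D_n/m$ equals $-\lambda\phi(b_n-\lambda\,\cdot)$ plus a remainder which is $o_P(1)$ in $H^1$. The remainder is negligible by the last bound in (13). The main term has bounded $H^1$ norm, and its $H^1$ mass on any fixed bounded interval tends to zero. It is therefore negligible by the middle bound in (13) and by (4). Thus $T_n^*/n\to0$, and (12) gives consistency.

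*Step 3: necessity.* Let $\Omega^*=\limsup_{x\to\infty}\Omega(x)>0$, and choose $x_i\to\infty$ with $\Omega(x_i)\to\Omega^*$. Since $b_n\to\infty$ and $b_{n+1}-b_n\to0$, there are $n_i\to\infty$ with $|b_{n_i}/\lambda-x_i|\le1$.

Convergence in $H^1$ implies uniform convergence. So Proposition 1 keeps $|D_{n_i}/m|$ away from zero on $[x_i,x_i+1]$ under $\mathcal H_0$. Consequently, under any law in $\mathcal A(\theta)$,
$$T_{n_i}^*/n_i\ge c_0\,\Omega(x_i) \tag{14}$$
with bootstrap probability tending to one, where $c_0$ depends only on $\lambda$.

Let $B$ take the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Its first four moments are those of $N$. For $0<\eta\le\lambda$, and with $N,B,G$ independent, set
$$\varepsilon=Z=\sqrt{\lambda-\eta}\,N+\sqrt\eta\,B-G.$$
Its fitted parameter is $\theta$, and its MGF is $M(t)\varrho(\sqrt\eta\,t)$, where
$$\varrho(z)=e^{-z^2/2}\{2+\cosh(\sqrt3z)\}/3.$$
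So this law belongs to $\mathcal A(\theta)$.

If $\Omega^*=\infty$, take $\eta=\lambda$. Then $Z$ is bounded above, and by (7), with probability tending to one, $|D_n(t)|\le C(1+t)^2e^{Ct}$ for all $t$. Hence $T_n/n=O_P(1)$, and by (14) the power tends to zero along $n_i$.

If $\Omega^*<\infty$, then $\Omega$ is bounded. For small $\delta>0$ the variable $(1+|Z|)^C\exp\{(1+\delta)Z_+^2/2\lambda\}$ is integrable. The derivative bound in A.2, together with (7) and the law of large numbers in Hilbert space, gives $\|D_n-\mathbb Eh_\theta(Z)\|_\circ\to0$ in probability. As in (5),
$$\mathbb Eh_\theta(Z)(t)/m(t)=\sqrt\eta\,\varrho'(\sqrt\eta\,t).$$
The squared $H^1$ norm of this function is $\eta^{1/2}\int_0^\infty\varrho'^2+\eta^{3/2}\int_0^\infty\varrho''^2$. By (13), $T_n/n\le C\sqrt\eta+o_P(1)$, with $C$ independent of $\eta$. Choose $\eta$ so that $C\sqrt\eta<c_0\Omega^*/2$. Then (14) again shows that the power tends to zero along $n_i$. This proves Theorem 1.

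*Step 4: Corollary 1.* The integral condition in (a) implies (4) for every $\theta$. Conversely, (4) at $\theta=(1,a+1)$ gives $\int_k^{k+1}e^{at^2}w\,dt\le Ce^{-k^2}$, which is summable.

In (b) the integrand of $\Omega$ is $(1+t)^{2-2p}e^{(\lambda-\gamma)t^2}$, which gives the stated criterion. In the remaining cases $\Omega(x)$ tends to $1$ or $\infty$, so Step 3 applies along the full sequence with $x_n=b_n/\lambda$. ∎

### A.4 Proofs of Theorem 2 and Corollaries 2 and 3

We prove a version for triangular arrays. Work in the setting of (7), with $\theta_n\to\theta$ and $\lambda>\gamma$. Put $Q_n(x)=\mathbb P(Z_1>x)$. Define $x_n(q)$ by $n\overline F_{\theta_n}(x_n(q))=q$, and let $b=x_n(1)$.

**Lemma.** *Suppose that $nQ_n(x_n(q))\to Kq$ for every $q>0$. If $K<\infty$, suppose also that $Q_n\le C\overline F_{\theta_n}$ on $[0,b]$. Then $T_n/\tau_n(\theta_n)\to K^{2s}\zeta(s)^2$ in distribution.*

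*Proof.* Let $\|\cdot\|$ be the norm of $L^2((0,\infty),e^{-\gamma t^2}dt)$, so that $T_n=n^{-1}\|nD_n\|^2$. Put
$$A(x)=(\pi/\gamma)^{1/4}\gamma^{-1}x^2e^{x^2/2\gamma},\qquad E_n(t)=(\gamma/\pi)^{1/4}e^{tb-b^2/2\gamma}.$$
Then $\|E_n\|\to1$. From (9),
$$e^{b^2/2\lambda_n}\sim n(2\pi\lambda_n)^{-1/2}(\lambda_n/b)^{p_n+1},\qquad b^2\sim2\lambda\log n.$$
Raising the first relation to the power $2\lambda_n/\gamma$ gives
$$\tau_n(\theta_n)\sim(s-1)^2A(b)^2/n,\qquad n/A(b)\to0. \tag{15}$$
The hazard rate gives $x_n(q)=b-(\lambda/b)\{\log q+o(1)\}$, locally uniformly in $q>0$. Hence $A(x_n(q))/A(b)\to q^{-s}$.

Let $x=x_n(q)+o(1/b)$ and $\theta'\to\theta$, and substitute $t=b/\gamma+z$. For fixed $z$,
$$\gamma b^{-2}\{(1+t)(x-\lambda't)+p'\}\to1-s,\qquad e^{t(x-b)}\to q^{-s}.$$
The product is bounded by $C(1+z^2)e^{|z|}$, while $E_n(t)^2e^{-\gamma t^2}=(\gamma/\pi)^{1/2}e^{-\gamma z^2}$. By dominated convergence, locally uniformly in $q$,
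$$\big\|h_{\theta'}(x)/A(b)+(s-1)q^{-s}E_n\big\|\to0. \tag{16}$$

*Case $K<\infty$.* The points $U_j=n\overline F_{\theta_n}(Z_j)$ satisfy $n\mathbb P(U_j<q)\to Kq$. They therefore converge to a Poisson process of intensity $K$ on $[0,\infty)$.

Fix $L>1$. By (7) and (16), the observations with $U_j<L$ contribute
$$-(s-1)E_n\sum_{U_j<L}U_j^{-s}+o_P(1)$$
to $nD_n/A(b)$.

The other observations satisfy $Z_j\le y:=x_n(L)$. For $\theta'$ near $\theta$ we have $\|h_{\theta'}(x)\|\le C(1+|x|)^2e^{x_+^2/2\gamma}$. So by (7), with probability tending to one, all these observations satisfy
$$\|h_{\widehat\theta}(r_j)\|\le C\{1+Z_j^2+A((Z_j)_+)\}.$$
The expected sum of these bounds is at most
$$Cn+Cn\int_0^yA'(x)\overline F_{\theta_n}(x)\,dx\le Cn+CnA(y)\overline F_{\theta_n}(y)=Cn+CLA(y).$$
The inequality holds because the integrand is at most $C(1+x)^{2-p_n}\exp\{(1/\gamma-1/\lambda_n)x^2/2\}$, and $1/\gamma-1/\lambda_n$ has a positive limit. After division by $A(b)$, the bound is $CL^{1-s}+o(1)$, with $C$ independent of $L$.

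Letting $L\to\infty$ gives $\|nD_n\|/A(b)\to(s-1)K^s\zeta(s)$ in distribution. Now apply (15).

*Case $K=\infty$.* Let $\bar r=\max_jr_j$. For every $q>0$, with probability tending to one, $\max_jZ_j>x_n(q)$. By (7), $\bar r\to\infty$ and $A(\bar r)\ge q^{-s}A(b)/2$ with probability tending to one.

Since $\widehat\lambda/\gamma\to s>1$, for $t\in[\bar r/\gamma,\bar r/\gamma+1]$ and every $j$ we then have
$$(1+t)(r_j-\widehat\lambda t)+\widehat p\le-c_0\bar r^2.$$
All terms of $nD_n$ thus have the same sign on this interval. Keeping only the term with $r_j=\bar r$ gives $\|nD_n\|\ge c_0A(\bar r)$. As $q$ is arbitrary, $T_n/\tau_n(\theta_n)\to\infty$ in probability. ∎

*Theorem 2.* The lemma with $\theta_n=\theta$ gives the limit law.

For the power, apply the lemma to null data at any $\theta_n'=\theta_n+O(n^{-\rho})$. Here $K=1$ and $\tau_n(\theta_n')\sim\tau_n(\theta_n)$. The distribution function of $\zeta(s)$ is continuous and strictly increasing on $(0,\infty)$. So the bootstrap critical value divided by $\tau_n(\theta_n)$ tends to $z_0^2$ in probability. The power therefore tends to $\Pi(K)$, for every array covered by the lemma. ∎

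*Corollary 2.* Choose $u_0$ with $\mathbb P(u\le u_0)>0$. Then
$$\mathbb P(u\le u_0)\,\mathbb P(v>x+u_0)\le\mathbb P(\varepsilon>x)\le\mathbb P(v>x).$$
It follows that $\log\mathbb P(Z>x)\sim-c^2x^2/(2\sigma_v^2)$, whereas $\log\overline F_\theta(x)\sim-c^2x^2/(2\sigma^2)$. So $K=0$ if $\sigma^2>\sigma_v^2$, and $K=\infty$ if $\sigma^2<\sigma_v^2$. By (2),
$$\sigma^2-\sigma_v^2=\chi_2-\frac{3\chi_3^2}{2\chi_4}, \tag{17}$$
which gives the two cases.

A generalized gamma convolution has $\log\mathbb Ee^{-tu}=-a_0t-\int\log(1+xt)\,\nu(dx)$ for some $a_0\ge0$ and some measure $\nu$ on $(0,\infty)$. Thus $\chi_k=(k-1)!\int x^k\,d\nu$ for $k=2,3,4$, and
$$2\chi_2\chi_4-3\chi_3^2=12\Big\{\int x^2d\nu\int x^4d\nu-\Big(\int x^3d\nu\Big)^2\Big\}.$$
By the Cauchy–Schwarz inequality this is positive unless $\nu$ is a single atom, which is the shifted gamma case. ∎

*Corollary 3.* Take $c=1$. The cumulant generating function of $u$ is that of $\mathcal G(p,1)$ plus $\log[1+\delta_n\{(1-t)^{-a}-1\}]$. Hence
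$$\chi_k=(k-1)!\,p+\delta_n(a)_k+O(\delta_n^2),\qquad (a)_k=a(a+1)\cdots(a+k-1).$$
The fitted parameters therefore move by $O(\delta_n)$, and (17) gives
$$\sigma_n^2-\lambda=\delta_n\{(a)_2-(a)_3+(a)_4/6\}+O(\delta_n^2)=\delta_n\frac{a^2(a^2-1)}6+O(\delta_n^2).$$

Because $a>0$, the second mixture component of $\varepsilon$ is stochastically smaller than the first. With $c_n$ the fitted scale, it follows that
$$Q_n(x)=\{1+O(\delta_n)\}\,\overline F_\theta(c_nx+O(\delta_n)).$$
By (9), the ratio $Q_n(x)/\overline F_{\theta_n}(x)$ is bounded on $[0,b]$. At $x=x_n(q)$ it equals
$$\exp\Big\{-\frac{x^2}{2\lambda_n}\Big(\frac{\sigma_n^2}\lambda-1\Big)+o(1)\Big\}\to\exp\Big\{-\frac{d\,a^2(a^2-1)}{6\lambda}\Big\}.$$
The lemma applies with this value of $K$. ∎

### A.5 Proof of Proposition 2

Let $\mathcal H_0$ hold with $\theta_n\to\theta$ and $c=1$. Put $g_\theta(x)=h_\theta(x)\sqrt{w_\theta}\in L^2(0,\infty)$, where $w_\theta=w$ in case (a) and $w_\theta(t)=e^{-(\gamma_0+2\lambda)t^2}$ in case (b).

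In both cases there is $\gamma'>2\lambda$ such that, for $\theta'$ near $\theta$, the function $g_{\theta'}(x)$ and its first two derivatives in $(x,\theta')$ have norm at most $C(1+|x|)^Ce^{x_+^2/2\gamma'}$. This follows from $2tx\le x_+^2/\gamma'+\gamma't^2$. For small $\delta>0$, the supremum of this bound over $|x-Z_j|\le\delta(1+|Z_j|)$ has a moment of order $2+\delta$ bounded in $n$.

The least squares residuals are $e_j=Z_j-\bar Z-(X_j-\bar X)\widehat d$, with $\widehat d=O_P(n^{-1/2})$. The averages $n^{-1}\sum_j(X_j-\bar X)Z_j^k$ are $O_P(n^{-1/2})$. So the sample cumulants of orders two to four of the $e_j$ and of the $Z_j$ differ by $O_P(1/n)$. By the delta method,
$$r_j=Z_j+a_0+a_1Z_j-(X_j-\bar X)\widehat d/\widehat c,$$
$$(a_0,a_1,\widehat\theta-\theta_n)=\frac1n\sum_j\pi_{\theta_n}(Z_j)+O_P(1/n),$$
where $\pi_\theta$ is a vector of centred polynomials depending continuously on $\theta$.

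Expand $g_{\widehat\theta}(r_j)$ about $(Z_j,\theta_n)$. By the moment bound, the second-order terms are negligible and the first derivatives may be replaced by their means. The term in $X_j-\bar X$ then sums to zero. We obtain
$$n^{-1/2}\sum_jg_{\widehat\theta}(r_j)=n^{-1/2}\sum_j(g_{\theta_n}+\ell_{\theta_n})(Z_j)+o_P(1),$$
where $\ell_\theta$ is a centred polynomial with coefficients in $L^2(0,\infty)$, continuous in $\theta$.

The summands are centred, converge in law to those at $\theta$, and have uniformly integrable squared norms. They can therefore be coupled to converge in mean square. The central limit theorem in Hilbert space gives $T_n\to\|\mathcal W\|^2$ in distribution, where the law of the centred Gaussian element $\mathcal W$ depends only on $\theta$. This element is nonzero, because $g_\theta(x)$ is not a polynomial in $x$.

The limit is thus a continuous weighted chi-square law, and the bootstrap level tends to $\alpha_0$. Under an admissible alternative the same argument shows that the critical values are $O_P(1)$. Step 1 of A.3 applies to both choices of weight, so (12) gives consistency. ∎

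### A.6 Proof of Theorem 3

Let $\Upsilon_0$ hold with $\vartheta_n=\vartheta+O(n^{-\rho})$ for some $\rho>0$. Write $Z_j=\varepsilon_j/c_n$ and $\psi=\psi_{\vartheta_n}$. Differentiating the CF of $Z_j$ shows that $\mathbb E\psi(Z_j)=0$.

The density with CF $e^{-\lambda|t|^\alpha}$ is bounded and asymptotic to $\frac12\alpha C_\alpha\lambda|x|^{-1-\alpha}$, locally uniformly in $\alpha\in(1,2)$ and $\lambda>0$ (Zolotarev, 1986). By dominated convergence, the same holds for the density $f$ of $Z_j$.

With $a_n=(C_\alpha\lambda n)^{1/\alpha}$, we therefore have
$$n\mathbb P(|Z_1|>xa_n)\to x^{-\alpha},\qquad \limsup_n\frac n{a_n^2}\mathbb E\big[Z_1^2\mathbf 1\{|Z_1|\le\eta a_n\}\big]\le C\eta^{2-\alpha}.$$
Poisson convergence of the large terms gives
$$a_n^{-2}\sum_jZ_j^2\xrightarrow{d}\zeta(2/\alpha). \tag{18}$$

*Known parameters.* Let $J(x,x')$ be the real part of the inner product of $\psi(x)$ and $\psi(x')$ in $L^2(\mathbb R,e^{-\gamma t^2}dt)$. Then
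$$J(x,x')=xx'J_1(x-x')+xJ_2(x-x')+x'J_3(x-x')+J_4(x-x').$$
Here $J_1$ is the Fourier transform of $(1+t^2)e^{-\gamma t^2}$, so $J_1(0)=W_\gamma$. The functions $J_2,J_3,J_4$ are real parts of Fourier transforms of integrable functions of bounded variation, so each is at most $C/(1+|x-x'|)$ in modulus. The last three terms are therefore bounded by $C\{1+\min(|x|,|x'|)\}$.

Choose $q$ with $\alpha<q<\min(2,\alpha+\frac12)$. The variable $\min(|Z_1|,|Z_2|)$ has a bounded $q$th moment, since $q<2\alpha$. By Young's convolution inequality,
$$\mathbb E|Z_1Z_2J_1(Z_1-Z_2)|^q\le\int|J_1(z)|^qdz\int|x|^{2q}f(x)^2dx\le C,$$
since $q<\alpha+\frac12$. Hence $\mathbb E|J(Z_1,Z_2)|^q\le C$.

The kernel $J$ is degenerate. Apply the von Bahr–Esseen inequality first in $k$, and then in $j$ conditionally on $Z_k$. This gives
$$\sum_{j<k}J(Z_j,Z_k)=O_P(n^{2/q})=o_P(a_n^2).$$
On the diagonal, $J(x,x)=W_\gamma x^2+O(1+|x|)$. So for each $\gamma>0$,
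$$\int\Big|\sum_j\psi(Z_j)(t)\Big|^2e^{-\gamma t^2}dt=W_\gamma\sum_jZ_j^2+o_P(a_n^2). \tag{19}$$

*Estimated parameters.* Let $\epsilon_n=|\widehat\vartheta-\vartheta_n|$. Then $r_j=a(Z_j+d_j)$, where $a=c_n/\widehat c$, and $|a-1|+\max_j|d_j|\le C\epsilon_n$ with probability tending to one. Evaluating at $t/a$ removes the scale error from the exponent, so
$$\Big|\sum_j\psi_{\widehat\vartheta}(r_j)(t/a)-\sum_j\psi(Z_j)(t)\Big|\le C\epsilon_n(1+|t|)^3\sum_j(1+|Z_j|).$$
By (6), the right side is $(1+|t|)^3o_P(a_n)$.

The change of variable replaces the weight by $a^{-1}e^{-\gamma t^2/a^2}$. For any $0<\eta<\gamma$, with probability tending to one, $\gamma/a^2$ lies between $\gamma-\eta$ and $\gamma+\eta$. Apply (19) at these two values and let $\eta\to0$. We get
$$n\mathcal T_n=W_\gamma\sum_jZ_j^2+o_P(a_n^2).$$
Also $\sum_jr_j^2=\sum_jZ_j^2+o_P(a_n^2)$. With (18), this proves both displayed claims of the theorem. The limit law is continuous and is the same for every sequence $\vartheta_n$ considered, so the bootstrap level tends to $\alpha_0$.

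*Mixtures.* Couple the contaminated sample with a null sample at $\vartheta$. The sum of $1+|Z_j|$ over the replaced indices is $O_P(n\delta_n)=o_P(a_n)$, for both the old and the new values. The replacements therefore change $\sum_j\psi(Z_j)$ by $o_P(a_n)$ in norm, and $\sum_jZ_j^2$ by $o_P(a_n^2)$. Equations (18) and (19) remain valid, and the estimation and bootstrap steps are unchanged. ∎
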